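# Minimax Estimation of Survival Probability When Time-Varying Covariates Are Rarely Measured at Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjustment for informative censoring usually assumes that dropout depends on covariates only through their values at past visits. If dropout depends on the current value, the most relevant measurement is the one at the time of dropout, which is seldom taken. We determine what this measurement is worth. Suppose that $n$ individuals have $m$ visits each on average, a fraction $\pi$ of dropouts are measured as they leave, and covariate paths have mean-square smoothness $s\in[0,1]$. The censoring hazard is an unknown element of a ball in a reproducing kernel Hilbert space. Over all adaptive designs and all estimators, the minimax error for the marginal survival probability is of order
$$n^{-1/2}+\min\left\{n^{-1/2}(m\pi)^{-1/4},\ (nm)^{-(4s+1)/(8s+4)}\right\}.$$
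Thus one measurement at dropout is worth $n^{1/(4s+1)}$ optimally timed visits. A one-pass estimator attains this rate with no model for the covariate process or the event time. The lower bound holds even when the hazard is known to be one of two functions. We also obtain the pointwise minimax rate for the conditional survival probability.

## 1 Introduction

In many trials, event and dropout times are recorded exactly, whereas biomarkers are recorded only at visits. Qiu, Carone, Luedtke and Gilbert (2025) construct sequentially doubly robust estimators of conditional and marginal survival probabilities for such data. They assume that censoring between two visits is explained by the history at the earlier one. A biomarker keeps changing between visits, however, and dropout may follow its current value. The data then show exactly when a participant left, but not the value that prompted the departure. We ask how much accuracy is lost as a result, and how many ordinary visits make up for it.

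With continuously monitored covariates, inverse probability of censoring weighting (IPCW) applies (Robins and Rotnitzky, 1992). With intermittent monitoring, selection models and joint models rely on a model for the trajectory (Diggle and Kenward, 1994; Tsiatis and Davidian, 2004). Zhang, Joffe and Small (2011) and Sun and Crawford (2023) study the bias caused by discrete observation of continuous-time processes. The latter ask for designs that balance the numbers of individuals and measurements.

The closest work concerns regression models for the hazard itself. If covariates are measured at every event and at Poisson-sampled times, root-$n$ estimation is possible (Waagepetersen, 2008; Dempsey, 2022). If they are not measured at events, kernel weighting of nearby visits gives slower rates (Cao et al., 2015). Tracing a subsample of dropouts to learn their outcomes was studied by Frangakis and Rubin (2001). Here only their current covariate is learned.

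Earlier measurements can serve as instruments for the missing one, as in D'Haultfœuille (2010). Root-$n$ theory for functionals of nonparametric instrumental regressions assumes that a dual equation has a solution (Severini and Tripathi, 2012; Bennett et al., 2023). We assume neither this nor any strength of the instruments.

In this paper, we find the minimax rate jointly in the sample size, the number of visits and the fraction of dropouts measured. To our knowledge, neither the upper nor the lower bound was known. The upper bound rests on one observation: an error in the hazard biases survival only if it persists along an individual's path, and a persistent error is detected by earlier visits. The lower bound shows that the worst case is a weakly persistent covariate, in the spirit of weak instruments (Staiger and Stock, 1997).

## 2 Problem setup

Rescale time so that the time of interest is $1$. Let $(L_t)_{t\in[0,1]}$ be a càdlàg covariate process in $\mathbb R^p$, $T>0$ the event time and $C>0$ the censoring time. For each of $n\ge2$ independent and identically distributed individuals, we record $L_0$ and
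$$X=T\wedge C\wedge 1,\qquad N=\mathbf 1(C<T\wedge1),\qquad Y=\mathbf 1(T>1,\ N=0).$$
The marginal estimand is $\alpha_*=P(T>1)$.

Let $k$ be a continuous kernel on $[0,1]\times\mathbb R^p$ with $k(z,z)\le1$, and let $(\mathcal H,\|\cdot\|)$ be its reproducing kernel Hilbert space. Put $\Phi_t=k((t,L_t),\cdot)$. For $f\in\mathcal H$, write
$$f_t=f(t,L_t)=\langle f,\Phi_t\rangle,\qquad A_t(f)=\int_0^tf_v\,dv .$$
Fix $R,M>0$ and $s\in[0,1]$.

**Condition 1 (Censoring by the current value).** There is $\gamma_*\in\mathcal H$ with $\|\gamma_*\|\le R$ such that $P(C>t\mid L,T)=\exp\{-A_t(\gamma_*)\}$ for $t\le T\wedge1$.

**Condition 2 (Mean-square smoothness).** For $0<x\le1$, $\ \int_0^{1-x}E\|\Phi_{v+x}-\Phi_v\|^2dv\le M^2x^{2s}$.

Let $\mathcal P$ be the set of laws satisfying both conditions. The joint law of $(L,T)$ is otherwise arbitrary. Condition 2 is vacuous for $s=0$ and $M\ge2$. For a smooth kernel, it holds with $s=1/2$ for diffusions with bounded coefficients and with $s=1$ for Lipschitz paths. If $L_t$ is the history at the last scheduled visit, Condition 1 is a smooth-hazard version of the censoring condition of Qiu et al.

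A *visit* at time $V<X$ reveals $L_V$. An *exit measurement* on an individual with $N=1$ reveals $L_X$. Measurements do not affect $(L,T,C)$.

A *design* issues measurements one at a time. A measurable rule decides whom to measure and when, using an external random variable $U$ and everything recorded on all individuals up to that time. In particular, visit times are stopping times. For $m\ge1$ and $\pi\in[0,1]$, we allow at most $nm$ visits and $n\pi$ exit measurements in expectation, under every law in $\mathcal P$. Define
$$\mathcal R(n,m,\pi)=\inf_{\text{designs}}\ \inf_{\hat\alpha}\ \sup_{P\in\mathcal P}E|\hat\alpha-\alpha_*|,$$
$$r(n,m,\pi)=\max\left[n^{-1/2},\ \min\left\{n^{-1/2}(m\pi)^{-1/4},\ (nm)^{-\vartheta}\right\}\right],\qquad \vartheta=\frac{4s+1}{8s+4}.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the model, never on $(n,m,\pi)$ or $P$.

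## 3 Motivating application: a COVID-19 vaccine efficacy trial

In the trial analyzed by Qiu et al., antibody levels from Days 22 and 43 are used to adjust for censoring over the following year. Censoring includes receipt of a non-study vaccine. Antibody levels wane during that year, so the current level may predict outside vaccination better than the Day 43 level does. A future trial could add blood draws during follow-up, which increases $m$. It could also ask some participants for a sample just before outside vaccination, which increases $\pi$. Our results compare these two options.

## 4 Identification formulas

Our upper bounds use the *Poisson design*. Each individual's visits follow an independent Poisson process of rate $m$, stopped at $X$. A dropout is measured if an independent Bernoulli$(\pi)$ variable $D$ equals one. Sums and products over $V$ range over the visits before $X$. Define
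$$W(\gamma)=\prod_V\Big(1+\frac{\gamma_V}m\Big),\qquad \dot W(\gamma)=\frac1m\sum_V\Phi_V\prod_{V'\ne V}\Big(1+\frac{\gamma_{V'}}m\Big),$$
$$\bar\Phi_t=\frac1m\sum_{V<t}\Phi_V,\qquad \Psi(\gamma)=N\bar\Phi_X-\frac1m\sum_V\gamma_V\bar\Phi_V .$$
The weight $W$ is the Poisson estimator of an exponentiated integral (Wagner, 1987; Beskos et al., 2006), and $\dot W$ is its gradient.

**Lemma 1 (IPCW formula).** Under Condition 1, $\alpha_*=E\{YW(\gamma_*)\}$. For $\|\gamma\|\le R$ and $f\in\mathcal H$,
$$E\{W(\gamma)\mid L,T,C\}=e^{A_X(\gamma)},\qquad E\{\langle\dot W(\gamma),f\rangle\mid L,T,C\}=e^{A_X(\gamma)}A_X(f),\tag{1}$$
$$E\langle\Psi(\gamma),\gamma_*-\gamma\rangle=\tfrac12E\{A_X(\gamma_*-\gamma)^2\}.\tag{2}$$
Moreover, $E\{W(\gamma)^2+\|\dot W(\gamma)\|^2+\|\Psi(\gamma)\|^2\}\lesssim1$.

These formulas give a preliminary estimator. To reach the optimal rate, we add information about the covariate near the time of dropout. Let
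$$u_0=\max\{\pi/m,\ (nm)^{-1/(2s+1)}\},\qquad u=u_0\wedge m^{-2},\qquad \nu=\frac1{m\sqrt u}\ge1,$$
so that $r(n,m,\pi)=(\nu/n)^{1/2}$. Set $\iota=1$ if $\pi/m>(nm)^{-1/(2s+1)}$ and $\iota=0$ otherwise. We use exit measurements when $\iota=1$, and visits shortly before dropout when $\iota=0$. Terms multiplied by $\iota=0$ are omitted. For $g\in\mathcal H$, define
$$w(t,v)=2-t+(1-\iota)u^{-1/2}\mathbf 1(t-v\le u),\qquad I_t(g)=\frac1m\sum_{V<t}w(t,V)g_V,$$
$$B(g)=\frac1m\sum_V\{I_V(g)+\iota\sqrt u\,g_V\}\Phi_V,$$
$$\psi(g,\gamma)=N\{I_X(g)+\iota\sqrt u\,Dg_X/\pi\}-\langle B(g),\gamma\rangle .$$
All of these are observable.

We measure the size of $g$ by $\rho(g)^2=d_1(g)^2+\sqrt u\,d_2(g)^2$, where
$$d_1(g)^2=E\Big\{A_X(g)^2+\int_0^XA_t(g)^2dt\Big\},\qquad d_2(g)^2=E\int_0^X\omega_vg_v^2\,dv .$$
Here $\omega_v=1$ if $\iota=1$, and $\omega_v=\min\{1,(X-v)/u\}$ if $\iota=0$.

**Lemma 2 (Augmentation).** Under Conditions 1 and 2, for every $g\in\mathcal H$:

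(a) $E\psi(g,\gamma_*)=0$;

(b) $2E\langle B(g),g\rangle\ge\rho(g)^2-(1-\iota)M^2u^{2s+1/2}\|g\|^2$;

(c) $E\|B(g)\|^2\le104\,\nu\rho(g)^2$ and $E\psi(g,\gamma_*)^2\lesssim\nu\rho(g)^2$.

By (a), the transformation
$$\mathscr T(g,\gamma)=YW(\gamma)+\psi(g,\gamma)$$
has mean $\alpha_*$ at $\gamma=\gamma_*$ for every $g$. Parts (b) and (c) bound signal and noise by the same seminorm $\rho$. This is why no assumption on instrument strength is needed.

## 5 Minimax estimation of marginal survival probability

A one-step estimator would use a $g$ that cancels the derivative of $E\mathscr T(g,\gamma)$ in $\gamma$. Our conditions do not guarantee that such a $g$ exists. We instead change $g$ from one individual to the next, so that the derivative nearly cancels in the sample average. A subscript $i$ denotes evaluation on the $i$th individual of the relevant subsample.

**Algorithm 1 (Estimator of $\alpha_*$).**

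1. Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.
2. On the first part, start from $\gamma^{(1)}=0$. Let $\gamma^{(i+1)}$ be the projection of $\gamma^{(i)}+n_1^{-1/2}\Psi_i(\gamma^{(i)})$ onto $\{\|\gamma\|\le R\}$. Set $\hat\gamma=n_1^{-1}\sum_{i\le n_1}\gamma^{(i)}$.
3. On the second part, start from $g^{(1)}=0$. With $\eta=1/(416\nu)$, set
$$g^{(i+1)}=g^{(i)}+\eta\{Y_i\dot W_i(\hat\gamma)-B_i(g^{(i)})\}.$$
4. Return $\hat\alpha=n_2^{-1}\sum_{i\le n_2}\mathscr T_i(g^{(i)},\hat\gamma)$.

Every iterate is a finite linear combination of kernel sections. Step 2 is standard stochastic approximation (Nemirovski et al., 2009). Steps 3 and 4 combine the balancing principle of Hirshberg and Wager (2021) with sequentially built corrections that preserve a martingale structure (van der Laan and Lendle, 2014; Deshpande et al., 2018).

**Theorem 1 (Upper bound).** Under the Poisson design,
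$$\sup_{P\in\mathcal P}E|\hat\alpha-\alpha_*|\lesssim r(n,m,\pi).$$
The constant depends only on $R$ and $M$, and not on the kernel or the dimension $p$.

For the lower bound, the model must allow censoring to depend on the covariate.

**Condition 3 (Two hazards).** There are a continuous curve $x:[-1,1]\to\mathbb R^p$, a constant $c>0$ and functions $\gamma_{\rm null},\gamma_{\rm alt}\in\mathcal H$ of norm at most $R$ such that
$$\gamma_{\rm null}(t,x(y))=c,\qquad\gamma_{\rm alt}(t,x(y))=c(1+y),$$
$$\|k((t,x(y)),\cdot)-k((t',x(y')),\cdot)\|\le\tfrac M2(|t-t'|+|y-y'|).$$

For a Matérn kernel of smoothness greater than one, this holds for every $R>0$ once $M$ is large enough. Indeed, the feature map is Lipschitz and $\mathcal H$ contains all smooth compactly supported functions, so one can take $x(y)=(y,0,\dots,0)$ and $c$ small.

**Theorem 2 (Minimax rate).** Under Condition 3, uniformly in $n\ge2$, $m\ge1$ and $\pi\in[0,1]$,
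$$\mathcal R(n,m,\pi)\asymp r(n,m,\pi).$$
The lower bound holds even if $\gamma_*$ is known to lie in $\{\gamma_{\rm null},\gamma_{\rm alt}\}$.

Comparing the terms of $r$ gives the following.

**Corollary 1 (Value of an exit measurement).** Under Condition 3, the rate $n^{-1/2}$ is attainable uniformly over $\mathcal P$ if and only if
$$m\gtrsim\min\{1/\pi,\ n^{1/(4s+1)}\}.$$

For comparison, an elementary argument limits what a common schedule can achieve.

**Proposition 1 (Fixed schedules).** Under Condition 3, suppose that everyone is visited at the same $m$ deterministic times. Then the worst-case error of every estimator is $\gtrsim m^{-s}$, for all $n$ and $\pi$.

The table summarizes the case $\pi=0$.

| Paths | Minimax error, $m$ fixed | Visits for root-$n$, best design | Visits for root-$n$, fixed schedule |
|---|---|---|---|
| Unrestricted ($s=0$) | $n^{-1/4}$ | $n$ | no number suffices |
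| Diffusion-like ($s=1/2$) | $n^{-3/8}$ | $n^{1/3}$ | at least $n$ |
| Lipschitz ($s=1$) | $n^{-5/12}$ | $n^{1/5}$ | at least $n^{1/2}$ |

**Remark 1.** The two laws in the proof of Theorem 2 cannot be reliably distinguished, although their hazards differ along every path by order
$$\delta_0=\min\{(n\pi)^{-1/2},\ (nm)^{-s/(2s+1)}\}.$$
Outside the root-$n$ regime, $r$ is the geometric mean of $\delta_0$ and $(nm)^{-1/2}$. Survival is therefore estimated more accurately than the hazard needed to weight it. In particular, measuring only a fraction $\pi$ of dropouts inflates the error by at most order $\pi^{-1/4}$, rather than $\pi^{-1/2}$.

**Remark 2.** If $\gamma_*$ is known, Lemma 1 gives the rate $n^{-1/2}$ with $m=1$. By Theorem 2, not knowing which of two hazards is correct is already as costly, in rate, as the whole nonparametric model.

## 6 Minimax estimation of conditional survival probability function

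Let $Z\in[0,1]^q$ be an observed baseline covariate with density at least $1/2$. It may be included among the coordinates of $L$. Assume that Conditions 1 and 2 hold given $Z=z$ for every $z$, with a common $\gamma_*$. Assume also that $\beta_*(z)=P(T>1\mid Z=z)$ satisfies
$$|\beta_*(z)-\beta_*(z')|\le|z-z'|_\infty^b$$
for a fixed $b\in(0,1]$.

We now impose the budgets individually. Given all baseline values of $Z$, each individual has at most $m$ visits and $\pi$ exit measurements in expectation.

**Theorem 3 (Pointwise minimax rate).** Let $h\in[n^{-1/q},1]$ be the unique solution of $h^b=r(nh^q,m,\pi)$. Under Condition 3, the minimax absolute error for $\beta_*(z_0)$, over designs and estimators, is of order $h^b$. It is attained by applying Algorithm 1 to the individuals with $|Z-z_0|_\infty\le h$ and clipping the result to $[0,1]$.

For fixed $m$ and fixed $\pi>0$, this is the usual regression rate $n^{-b/(2b+q)}$. For fixed $m$ and $\pi=0$, it is the strictly slower rate $n^{-b\vartheta/(b+q\vartheta)}$.

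## 7 Discussion

These results leave several questions open. First, Condition 1 allows dropout to depend on the past only through what a visit records, and we assume that visits do not themselves alter dropout. Second, Algorithm 1 uses $s$ and $R$. We have not studied adaptation to them, or paths smoother than Lipschitz. Third, the lower bounds are worst-case statements, and particular laws may permit faster estimation. Fourth, the estimator is not doubly robust in the sense of Qiu et al., since it needs the nonparametric censoring model to be correct. Finally, the constants are not optimized, and we report no simulation or data analysis.

# Supplement: Proofs

## S1 Identification

Let $\mathcal F=\sigma(L,T,C,D)$. If a process $H$ is determined by $(L,T,D)$ and the unstopped Poisson process, integrating over $C$ under Condition 1 gives
$$E(NH_X)=E\int_0^XH_t\gamma_{*,t}\,dt.\tag{S1}$$
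If $H$ is square integrable and predictable for the filtration generated by $\mathcal F$ and the visits, then
$$E\Big(\frac1m\sum_VH_V\Big)=E\int_0^XH_t\,dt,\qquad E\Big(\frac1m\sum_VH_V-\int_0^XH_t\,dt\Big)^2=\frac1mE\int_0^XH_t^2\,dt.\tag{S2}$$
These are the compensation formula and the isometry for Poisson integrals. They also hold conditionally on $\mathcal F$. Since $m\ge1$ and $X\le1$, they imply
$$E\Big(\frac1m\sum_VH_V\Big)^2\le4E\int_0^XH_t^2\,dt.\tag{S3}$$

**Proof of Lemma 1.** Let $K\sim{\rm Poisson}(m)$ count all Poisson points in $(0,1)$. Then
$$|W|\le(1+R/m)^K,\qquad \|\dot W\|\le\frac Km(1+R/m)^K,\qquad \|\Psi\|\le \frac Km+R\Big(\frac Km\Big)^2.$$
The second moments of these bounds are bounded uniformly in $m\ge1$.

Given $\mathcal F$, the number of visits is Poisson$(mX)$ and their times are independent and uniform on $(0,X)$. Thus
$$E\{W(\gamma)\mid\mathcal F\}=\sum_{j\ge0}e^{-mX}\frac{\{mX+A_X(\gamma)\}^j}{j!}=e^{A_X(\gamma)}.$$
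This holds for all $\gamma\in\mathcal H$, and differentiating in the direction $f$ completes (1). Condition 1 gives $E\{Ye^{A_X(\gamma_*)}\mid L,T\}=\mathbf 1(T>1)$, so $E\{YW(\gamma_*)\}=\alpha_*$.

By (S1) and (S2),
$$E\langle\Psi(\gamma),f\rangle=E\int_0^XA_t(f)(\gamma_*-\gamma)_t\,dt.$$
For $f=\gamma_*-\gamma$, the integral equals $A_X(f)^2/2$, which proves (2). ∎

**Proof of Lemma 2.** We suppress the argument $g$.

(a) By (S1) and (S2), both terms of $\psi(g,\gamma_*)$ have mean $E\int_0^X(I_t+\iota\sqrt u\,g_t)\gamma_{*,t}\,dt$.

(b) Applying (S2) twice gives
$$E\langle B,g\rangle=E\int_0^X\Big\{\int_0^tw(t,v)g_v\,dv+\iota\sqrt u\,g_t\Big\}g_t\,dt .$$
By integration by parts, the part $2-t$ of $w$ contributes
$$E\int_0^X(2-t)A_t\,dA_t=\tfrac12E\Big\{(2-X)A_X^2+\int_0^XA_t^2\,dt\Big\}\ge\tfrac12d_1^2 .$$
If $\iota=1$, the remaining contribution is $\sqrt u\,d_2^2$.

If $\iota=0$, it is $u^{-1/2}E\iint_Sg_vg_t\,dv\,dt$, where $S=\{0<v<t<X,\ t-v\le u\}$. We use $2g_vg_t\ge g_v^2-(g_t-g_v)^2$. The definition of $d_2$ and Condition 2 give
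$$E\iint_Sg_v^2=u\,d_2^2,\qquad E\iint_S(g_t-g_v)^2\le M^2u^{2s+1}\|g\|^2,$$
and (b) follows.

(c) For $t\le X$, (S2) and the Cauchy–Schwarz inequality give
$$E(I_t^2\mid\mathcal F)=\Big(\int_0^tw(t,v)g_v\,dv\Big)^2+\frac1m\int_0^tw(t,v)^2g_v^2\,dv$$
$$\le8A_t^2+\frac8m\int_0^tg_v^2\,dv+2(1-\iota)\Big(1+\frac1{mu}\Big)\int_{(t-u)_+}^tg_v^2\,dv .$$
Integrate over $t$, and use $X-v\le\omega_v$ and $u\le1/m$:
$$E\int_0^XI_t^2\,dt\le8d_1^2+\frac{12}m\,d_2^2\le12\nu\rho^2 .$$
Since $\|\Phi_V\|\le1$, (S3) yields
$$E\|B\|^2\le8E\int_0^XI_t^2\,dt+8\iota u\,d_2^2\le104\nu\rho^2.$$
Finally, (S1) gives
$$E\psi(g,\gamma_*)^2\le3R\,E\int_0^XI_t^2\,dt+3R\,\frac{\iota u}\pi\,d_2^2+3R^2E\|B\|^2 .$$
This is $\lesssim\nu\rho^2$, because $u/\pi\le1/m$ when $\iota=1$. ∎

## S2 Upper bound

**Proof of Theorem 1.**

*Step 1: the preliminary estimator.* Let $Q(f)=E\{A_X(f)^2\}$, where the expectation is over a new individual with $f$ held fixed. Projection onto the ball does not increase the distance to $\gamma_*$. Lemma 1 therefore gives
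$$E\|\gamma_*-\gamma^{(i+1)}\|^2\le E\|\gamma_*-\gamma^{(i)}\|^2-n_1^{-1/2}EQ(\gamma_*-\gamma^{(i)})+O(1/n_1).$$
Sum over $i$ and use the convexity of $Q$. With $f=\gamma_*-\hat\gamma$, we obtain
$$EQ(f)\lesssim n^{-1/2},\qquad\|\hat\gamma\|\le R,\qquad\|f\|\le2R.\tag{S4}$$

*Step 2: the size of the iterates.* Condition on $\hat\gamma$ and on the earlier individuals, and write $g=g^{(i)}$. By (1), $|E\{Y\langle\dot W(\hat\gamma),g\rangle\}|\le e^R\rho(g)$. Expanding the square and applying Lemmas 1 and 2 shows that the conditional mean of $\|g^{(i+1)}\|^2$ is at most
$$\|g\|^2+2\eta e^R\rho(g)-\eta\rho(g)^2+\eta(1-\iota)M^2u^{2s+1/2}\|g\|^2+208\eta^2\nu\rho(g)^2+O(\eta^2).$$
We simplify this using three facts:

- $208\eta^2\nu=\eta/2$;
- $2e^R\rho\le4e^{2R}+\rho^2/4$;
- $\eta(1-\iota)u^{2s+1/2}\le(1-\iota)mu^{2s+1}\le1/n$.

The result is
$$E\|g^{(i+1)}\|^2+\frac\eta4E\rho(g^{(i)})^2\le\Big(1+\frac{M^2}n\Big)E\|g^{(i)}\|^2+O(\eta).$$
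Iterating from $g^{(1)}=0$ gives
$$E\|g^{(n_2+1)}\|^2\lesssim\eta n,\qquad\sum_{i\le n_2}E\rho(g^{(i)})^2\lesssim n.\tag{S5}$$

*Step 3: an exact decomposition.* By definition, $\psi(g,\hat\gamma)=\psi(g,\gamma_*)+\langle B(g),f\rangle$. The update rule says that
$$B_i(g^{(i)})=Y_i\dot W_i(\hat\gamma)-(g^{(i+1)}-g^{(i)})/\eta.$$
The last term telescopes, so
$$\hat\alpha=\frac1{n_2}\sum_iY_i\{W_i(\hat\gamma)+\langle\dot W_i(\hat\gamma),f\rangle\}+\frac1{n_2}\sum_i\psi_i(g^{(i)},\gamma_*)-\frac{\langle g^{(n_2+1)},f\rangle}{\eta n_2}.$$

Given $\hat\gamma$, the first term averages independent variables with bounded variance and mean $E[Ye^{A_X(\hat\gamma)}\{1+A_X(f)\}]$. Since $\alpha_*=E[Ye^{A_X(\hat\gamma)+A_X(f)}]$, Taylor's theorem bounds its bias by $e^RQ(f)/2$. By (S4), its mean absolute deviation from $\alpha_*$ is $O(n^{-1/2})$.

The second term averages martingale differences, by Lemma 2(a). By Lemma 2(c) and (S5), its second moment is $O(\nu/n)$.

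By (S4) and (S5), the third term has second moment $O\{1/(\eta n)\}=O(\nu/n)$. Since $(\nu/n)^{1/2}=r\ge n^{-1/2}$, the theorem follows. ∎

## S3 Lower bounds

In each construction, $L_t=x(y_t)$ for a continuous path with $|y_t|\le1$ and $|y_t-y_v|\le|t-v|^s$. Condition 3 then implies Condition 2. A latent sign $\xi$ determines the event time: unless stated otherwise, $T=2$ if $\xi=1$ and $T=1$ if $\xi=-1$. Hence $X=C\wedge1$ and $\alpha_*=P(\xi=1)$.

We use Le Cam's two-point bound. If two laws have estimands $\Delta$ apart and data distributions at total variation distance ${\rm TV}$, the worst-case absolute error is at least $\Delta(1-{\rm TV})/2$.

**Proof of Theorem 2.** The upper bound is Theorem 1. Taking $y\equiv0$, hazard $\gamma_{\rm null}$ and $P(\xi=1)\in\{1/2,\ 1/2+n^{-1/2}/8\}$ gives the lower bound $n^{-1/2}$. It remains to prove the lower bound $(nm)^{-1/2}u_0^{-1/4}$.

*Step 1: two laws.* For $\kappa\in(0,1/6]$, set
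$$J=\lceil1/u_0\rceil,\qquad\epsilon=\tfrac12J^{-1/4},\qquad\delta=\kappa\{J/(nm)\}^{1/2},\qquad a=c\delta/(2J).$$
Until $\kappa$ is fixed at the end, implicit constants do not depend on it. Since $J\le2/u_0$, we have $\pi\le2m/J$ and $J^{2s+1}\le8nm$. The latter gives $\delta\le J^{-s}/2$.

Divide $[0,1)$ into $J$ equal half-open blocks. Let $\varphi(t)=2\delta J\,{\rm dist}(t,\mathbb Z/J)$, which is a tent of height $\delta$ on each block. For signs $\sigma_1,\dots,\sigma_J$, put $y_t=\sigma_j\varphi(t)$ on block $j$, and $y_1=0$. Then
$$|y_t-y_v|\le2\delta\min(1,J|t-v|)\le|t-v|^s,\qquad c\int_0^1y_t\,dt=a\sum_j\sigma_j .$$

- Under $P_0$, $\xi$ is uniform. Given $\xi$, the $\sigma_j$ are independent with mean $\epsilon\xi$. The hazard is $\gamma_{\rm null}$.
- Under $P_1$, $(\xi,\sigma)$ has density $\zeta^{-1}\exp(a\sum_j\sigma_j)$ with respect to its law under $P_0$, where $\zeta$ is the normalizing constant. The hazard is $\gamma_{\rm alt}$.

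For any set $\mathcal J$ of $l\le J$ blocks,
$$E_0\Big\{\exp\Big(a\sum_{j\in\mathcal J}\sigma_j\Big)\,\Big|\,\xi\Big\}=(\cosh a+\epsilon\xi\sinh a)^l=1+la\epsilon\xi+O(\delta\epsilon^2).\tag{S6}$$
The expansion uses $la\lesssim\delta$ and $la^2\lesssim\delta^2/J=16\delta^2\epsilon^4$. Taking $l=J$ shows that $\zeta=1+O(\delta\epsilon^2)$ and
$$P_1(\xi=1)-P_0(\xi=1)=\tfrac12\tanh\{J\,{\rm artanh}(\epsilon\tanh a)\}\asymp\epsilon\delta\asymp\kappa(nm)^{-1/2}u_0^{-1/4}.\tag{S7}$$

The likelihood ratio of $(\xi,\sigma,X,N)$ is
$$\Lambda=\zeta^{-1}(1+y_X)^N\exp\Big(c\int_X^1y_t\,dt\Big).$$
It satisfies $|\Lambda-1|\lesssim\delta$ and $\Lambda\ge e^{-c}/2$. The tilt has cancelled all dependence on the path before $X$.

*Step 2: adaptive designs.* Fix any design and enlarge its record as follows. Reveal $U$ and all $(X_i,N_i,Y_i)$ at the start, and let each measurement reveal the sign of its block. Call the enlarged record $\mathcal D$. The actual record is a function of $\mathcal D$.

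Under $P_0$, the pairs $(\xi_i,\sigma_i)$ are independent across individuals given the initial information. Which sign is revealed next is determined by that information and the signs already revealed. The event that a particular record occurs therefore only prescribes the values of certain signs for each individual. Hence individuals remain independent given $\mathcal D$. Moreover, given $\mathcal D$ and $\xi_i$, the unrevealed signs of individual $i$ are independent with mean $\epsilon\xi_i$.

It follows that the likelihood ratio of $\mathcal D$ is $\prod_i\lambda_i$, where $\lambda_i=E_0(\Lambda_i\mid\mathcal D)$. Since $E_0\lambda_i=1$ and $\lambda_i\ge e^{-c}/2$, the Kullback–Leibler divergence between the two laws of $\mathcal D$ satisfies
$${\rm KL}=-\sum_iE_0\log\lambda_i\lesssim\sum_iE_0(\lambda_i-1)^2.\tag{S8}$$

*Step 3: one individual.* Let $F_i$ be the event that individual $i$ drops out and the sign of the block containing $X_i$ is revealed. Let $\mu_i=E_0(\xi_i\mid\mathcal D)$. We claim that
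$$|\lambda_i-1|\lesssim\delta\,\mathbf 1_{F_i}+\delta\epsilon N_i|\mu_i|+\delta\epsilon^2.\tag{S9}$$
If $N_i=0$, then $\lambda_i=1/\zeta$ and (S9) holds. On $F_i$, it follows from $|\Lambda_i-1|\lesssim\delta$.

In the remaining case, dropout occurs in some block $j$, and the signs of blocks $j,\dots,J$ are all unrevealed. The rest of block $j$ contributes a factor $1+O(\delta/J)$ to the exponential in $\Lambda_i$. By (S6),
$$E_0(\Lambda_i\mid\mathcal D,\xi_i)=1+\epsilon\xi_i\{\varphi(X_i)+(J-j)a\}+O(\delta\epsilon^2).$$
The term in braces is $O(\delta)$, so averaging over $\xi_i$ proves (S9).

*Step 4: the budgets.* Let $K_i$ be the number of visits of individual $i$. Under $P_0$, the $C_i$ have constant hazard $c$ and are independent of one another, of $U$ and of all signs. Visit times are stopping times. Given that a visit occurs, the probability of dropout within the next $1/J$ units of time is therefore at most $c/J$. Adding the exit measurements,
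$$\sum_iP_0(F_i)\le\frac cJ\sum_iE_0K_i+n\pi\lesssim \frac{nm}J .$$

For a dropout, the posterior mean of $\xi_i$ at any stage is $\tanh\{\Sigma\,{\rm artanh}\,\epsilon\}$, where $\Sigma$ is the sum of that individual's revealed signs. As the at most $nJ$ signs are revealed, this is a martingale starting at zero. It moves only when a sign of individual $i$ is revealed, and then by at most $2\epsilon$. Orthogonality of the increments gives
$$E_0(N_i\mu_i^2)\le4\epsilon^2E_0(K_i+1).$$

Substituting these bounds into (S8) and (S9),
$${\rm KL}\lesssim\delta^2(nm/J+nm\epsilon^4)\lesssim\delta^2nm/J=\kappa^2 .$$
For a small fixed $\kappa$, Pinsker's inequality gives ${\rm TV}\le1/2$ for every design. Together with (S7), this proves the theorem. ∎

**Proof of Proposition 1.** Let $\mathcal V$ consist of $0$ and the scheduled times, and put
$$\varphi(t)=m^{-s}\min\{1,\ m\,{\rm dist}(t,\mathcal V)\}.$$
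Then $|\varphi(t)-\varphi(v)|\le|t-v|^s$. At least half of $[0,1]$ lies at distance at least $1/(8m)$ from $\mathcal V$, so $a:=c\int_0^1\varphi\ge cm^{-s}/16$.

Take $y_t=\xi\varphi(t)$, $P(\xi=\pm1)\propto e^{\pm a}$ and hazard $\gamma_{\rm alt}$. Compare this law with the one in which the two values of $T$ are interchanged. Every visit returns $x(0)$. The law of $(L,C)$ is unchanged, so the records of dropouts have the same distribution. Given $N=0$, $\xi$ is uniform, so $Y$ also has the same distribution. The observed laws thus coincide, while the estimands differ by $\tanh a\gtrsim m^{-s}$. ∎

## S4 Conditional survival probability

**Proof of Theorem 3.** Write $r(n)$ for $r(n,m,\pi)$. As a function of real $n$, it is continuous and decreasing, with $r(1)=1$ and $r(n/4)\le2r(n)$. Hence $h$ exists and is unique. Put $n'=nh^q\ge1$.

*Upper bound.* The case $n'<8$ is trivial, since then $r(n')\gtrsim1$. Otherwise, the number of selected individuals is binomial with mean at least $n'/2$. By Chebyshev's inequality, it is below $n'/4$ with probability $O(1/n')$. On that event the clipped estimator errs by at most one, where we return $1/2$ if fewer than two individuals are selected.

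Given who is selected, the selected individuals are independent draws from a law in $\mathcal P$. Its survival probability is within $h^b$ of $\beta_*(z_0)$. By Theorem 1, the error is $\lesssim h^b+r(n')+1/n'\lesssim h^b$.

*Lower bound.* Let $Z$ be uniform and $\chi(z)=(1-|z-z_0|_\infty/h)_+$. Note that $|\chi(z)-\chi(z')|\le(|z-z'|_\infty/h)^b$.

If $r(n')=n'^{-1/2}$, take $y\equiv0$ and compare $P(\xi=1\mid Z)=1/2$ with $1/2+\kappa h^b\chi(Z)$. Both functions satisfy the Hölder condition, and the divergence is $O(\kappa^2n'h^{2b})=O(\kappa^2)$.

Otherwise, define $J,\epsilon,\delta,a$ as in the proof of Theorem 2, with $n'$ in place of $n$. Then $\epsilon\delta\asymp\kappa h^b$. Where $\chi(Z)=0$, let $y\equiv0$ and let $\xi$ be uniform under both laws, so that $\Lambda=1$. Elsewhere, use that construction conditionally on $Z$, with $\epsilon\chi(Z)$ in place of $\epsilon$. The two conditional survival functions are $1/2$ and
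$$\tfrac12+\tfrac12\tanh\{J\,{\rm artanh}(\epsilon\chi(z)\tanh a)\}.$$
They differ at $z_0$ by order $\kappa h^b$. The increments of the second are $\lesssim\epsilon\delta|\chi(z)-\chi(z')|\lesssim\kappa|z-z'|_\infty^b$, so it satisfies the Hölder condition for small $\kappa$.

Add the $Z_i$ to the initial information in Step 2. Steps 3 and 4 still apply, because decreasing the mean of the signs preserves their bounds. Only individuals with $\chi(Z_i)>0$ contribute, and their expected number is $O(n')$. The individual budgets give ${\rm KL}\lesssim\delta^2n'm/J=\kappa^2$.

In both cases, Le Cam's bound with a small fixed $\kappa$ gives an error of order at least $h^b$. ∎
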